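\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator*{\pE}{\tilde{\mathbb E}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\title{Tight lower bounds for exact tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
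\maketitle

\begin{abstract}
Potechin and Steurer showed that an orthogonal, incoherent 3-tensor of rank $r$ can be completed exactly in polynomial time from $r\cdot\tilde O(n^{3/2})$ random entries. They conjectured that this number is optimal up to logarithmic factors. We prove their conjecture for the sum-of-squares hierarchy. For $\mu$-incoherent tensors of order $k$, degree $d$ requires $\Omega\bigl(r(\mu n)^{k/2}/(d\log n)^{k/2-1}\bigr)$ entries, even for weak recovery from noiseless observations.

On noiseless problems Gaussian elimination can beat sum-of-squares, and it does so for tensors of rank one. We show that once the rank exceeds a constant, the same lower bound holds for a hierarchy that interleaves sum-of-squares with linear algebra over the integers. Under a one-wayness hypothesis of Goldreich's type, the bound extends to all polynomial-time algorithms, up to a factor $n^{\varepsilon}$.

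The hard instances have many short linear dependencies, so they lack the expansion that lower bounds of this kind normally use. We replace expansion by a rank inequality for unions of even covers.
\end{abstract}

\tableofcontents

\section{Introduction}

Tensor completion asks for a low-rank tensor given a few of its entries. For incoherent $n$-by-$n$ matrices of rank $r$, efficient algorithms need only $r\cdot\tilde O(n)$ random entries, which is essentially the number of parameters \cite{CR09,Gro11,Rec11,Che15}. For 3-tensors with $r$ orthogonal, incoherent components, Potechin and Steurer \cite{PS17} gave a sum-of-squares algorithm that recovers the tensor exactly from $r\cdot\tilde O(n^{3/2})$ entries. This exceeds the number of parameters by a factor $\sqrt n$ at every rank. They conjectured that no polynomial-time algorithm can save more than logarithmic factors. The survey \cite{RSS18} also asks for formal evidence that the gap is inherent.

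The main evidence so far is due to Barak and Moitra \cite{BM16}, who connect noisy completion from fewer than $n^{3/2}$ entries to refuting random 3-XOR formulas. It falls short of the conjecture in two ways.
\begin{enumerate}
\item It concerns rank one. Together with counting parameters it suggests the bound $n^{3/2}+rn$, which leaves open that the gap disappears for $r\ge\sqrt n$.
\item It needs noise. Without noise, rank-one tensors can be completed by solving linear equations, and for sign tensors $\tilde O(n)$ entries suffice \cite{SZ23,GL24}. So a lower bound against sum-of-squares alone is weak evidence about exact completion.
\end{enumerate}
This paper addresses both points. We know of no earlier lower bound for noiseless completion of orthogonal tensors that multiplies $n^{3/2}$ by the rank.

The question is one about computation under uniform sampling. Generic tensors of bounded rank are determined by $O(n\log n)$ uniform entries \cite{HT24}, and other sampling schemes allow efficient recovery from nearly linearly many entries \cite{LMSZ26}.

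\paragraph{Sum-of-squares and linear algebra.}
The analysis in \cite{PS17} gives a low-degree proof that the observations identify the tensor. To rule out such proofs, one constructs a pseudo-distribution over tensors that agrees with the observations and is uncorrelated with the truth. Our construction builds on the lower bounds of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} for parity constraints, and on the closure method for random constraint satisfaction problems \cite{BGMT12,KMOW17}.

Gaussian elimination is captured by a different relaxation, in which local probabilities are replaced by integers of either sign. Combining this relaxation with convex programming or local consistency gives some of the strongest known general algorithms for exact constraint satisfaction \cite{BGWZ20,OC22}. Chan, Ng and Peng \cite{CNP24} and Chan and Ng \cite{CN25} prove lower bounds for such combinations on uniformly random constraint hypergraphs. The hypergraphs that we need are far from uniformly random.

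\subsection{Results}

Fix an order $k\ge3$. A unit vector in $\R^n$ is \emph{$\mu$-incoherent} if its squared coordinates are at most $\mu/n$. A tensor $X=\sum_{i}\lambda_i\,u_i^1\otimes\dots\otimes u_i^k$ with $\lambda_i>0$ is \emph{orthogonal} if the vectors $\{u_i^j\}_i$ are orthonormal for each $j$. It is $\mu$-incoherent if all the $u_i^j$ are. Its rank is the number of terms. Random entries are drawn independently and uniformly from $[n]^k$.

Our first two theorems concern the following range, where $C$ is a sufficiently large constant depending only on $k$:
\begin{equation}\label{eq:range}
\mu\ge2,\qquad d\ge k,\qquad C\le r\le\frac{n}{C\mu\,d\log n},\qquad
m\le\frac{r\,(\mu n)^{k/2}}{C\,(d\log n)^{k/2-1}}.
\end{equation}

\begin{theorem}[main]\label{thm:main}
Assume \eqref{eq:range}. There is an orthogonal $\mu$-incoherent tensor $X=\sum_i\lambda_i\,u_i^1\otimes\dots\otimes u_i^k$ of rank at most $r$ with the following property. Let $\Omega$ consist of $m$ random entries. With probability $1-o(1)$, there is a degree-$d$ pseudo-distribution over vectors $x_i^j\in\R^n$ that satisfies
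\[
\langle x_i^j,x_{i'}^j\rangle=\one[i=i'],\qquad (x_i^j)_a^2=(u_i^j)_a^2,\qquad Y_\Omega=X_\Omega,
\]
where $Y=\sum_i\lambda_i\,x_i^1\otimes\dots\otimes x_i^k$, and that has $\|\pE Y\|_F=o(\|X\|_F)$.
\end{theorem}

So the relaxation fails even when it knows the weights and the magnitude of every coordinate of every component. For constant $d$ and $\mu$, the bound matches \cite{PS17} up to logarithmic factors. For even $k$ it matches, in $\mu$ as well, the bound obtained by applying \cite{Che15} to a square unfolding. Ranks up to $n/\mu$ are covered by using a smaller $r$, at the cost of another factor $O(d\log n)$.

The tensor $X$ belongs to a family with a common support, indexed by $O(n)$ variables over an alphabet of constant size. Algorithm~\ref{alg:elim} is given this family. It repeatedly discards any assignment to $d$ variables that, once substituted, can be refuted by degree-$d$ sum-of-squares or by degree-$d$ linear algebra over $\Z$. Each method may use everything the other has discarded.

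\begin{theorem}\label{thm:combined}
Assume \eqref{eq:range}, and let $X$ be any tensor in the family of Section~\ref{sec:instances}. With probability $1-o(1)$, Algorithm~\ref{alg:elim} with degree $d$ determines only an $o(1)$ fraction of the nonzero entries of $X$ from $m$ random entries.
\end{theorem}

Both theorems are unconditional. A statement about all efficient algorithms needs an assumption. We use one that mentions neither tensors nor their rank.

\begin{hypothesis}\label{hyp}
For every $\delta>0$ there are $t$ and $\Phi\colon\F_2^t\to\{\pm1\}$ such that the following holds. Consider any sequence of matrices $A\in\F_2^{M\times N}$ with $N^{1+\delta}\le M\le N^{1/\delta}$, with at most $1/\delta$ ones per row, and in which any $N^\delta$ rows are linearly independent. Draw $s\in(\F_2^t)^N$ and $g\in(\F_2^t)^M$ uniformly. Given $g$ and the $M$ values $\Phi((As)_e+g_e)$, no family of polynomial-size circuits finds a vector consistent with these values with probability at least $1/2$ for infinitely many $N$.
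\end{hypothesis}

\begin{theorem}\label{thm:conditional}
Assume Hypothesis~\ref{hyp}. For every $k\ge3$ and $\varepsilon>0$ there is a constant $C$ such that the following holds for every $r=r(n)$ with $C\le r\le n$. No polynomial-time algorithm recovers every orthogonal $2$-incoherent $k$-tensor of rank at most $r$ from $r\cdot n^{k/2-\varepsilon}$ random entries with probability at least $2/3$.
\end{theorem}

Hypothesis~\ref{hyp} follows Goldreich's conjecture that local functions on expanders are one-way \cite{Gol00,AR16}. It uses blocks of bits as in \cite{LT17,BBKK18}, and it replaces the random noise in the sparse parity assumptions of \cite{Ale03,ADINZ17} by a fixed function. This formulation is ours, and we do not derive it from a standard assumption. For general algorithms, then, we prove the conjecture only conditionally and with $n^\varepsilon$ in place of logarithmic factors.

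\section{Techniques}

In this overview, $k=3$ and $\mu$ is constant.

\paragraph{Sparse orthogonal tensors.}
Label the coordinates evenly by the elements of a vector space $G$ of size $r$ over $\F_2$, and write $\pi(a)$ for the label of $a$. Expanding in the characters of $G$ gives
\[
\one[\pi(a)+\pi(b)+\pi(c)=0]=\frac1r\sum_{\chi}\chi(\pi(a))\,\chi(\pi(b))\,\chi(\pi(c)).
\]
This tensor has $r$ orthogonal components with entries $\pm1$, but only a $1/r$ fraction of its entries are nonzero. We multiply it entrywise by a tensor of bounded rank that encodes a constraint satisfaction problem. Then $m$ observations yield only about $M=m/r$ constraints. It remains to show that these constraints are hard to use as long as $M\ll n^{3/2}$.

\paragraph{Short dependencies.}
Every constraint satisfies $\pi(a)+\pi(b)+\pi(c)=0$, and this favors linearly dependent sets of constraints. Consider four triples that cover six variables twice each. Their expected number has order $rM^4/n^6$, which is $r$ times the number in a uniformly random hypergraph. So our instances do not expand. We cannot simply reveal the variables in these configurations. For $r$ well above $\sqrt n$, that would turn more than $n$ other constraints into constraints on two variables.

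We group the short dependencies into connected pieces, called \emph{knots}, and treat each knot as a single constraint. The key estimate is that the linear system of a knot with $L$ triples has a solution space of dimension at most $L/2+1$. For the configurations that could obstruct the closure method, this estimate makes the powers of $r$ in the first moment cancel exactly.

\paragraph{Defeating Gaussian elimination.}
Our constraints have the form $\Phi(s_a+s_b+s_c+g)=\pm1$, with variables in $\F_2^t$ and a nonlinear function $\Phi$. Each constraint contains a linear equation, which gives a pseudo-distribution whose denominators are powers of two. We also build a signed solution with odd denominators, by deleting one value from each alphabet and placing a signed Latin square inside each constraint. An integer combination of the two solutions is integral. The idea of combining solutions with coprime denominators appears in the work of Berkholz and Grohe \cite{BG17}.

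\section{Preliminaries}

Constants in $O(\cdot)$ may depend on $k$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly over \eqref{eq:range}.

A \emph{degree-$d$ pseudo-distribution} is a finitely supported signed measure whose expectation operator satisfies $\pE1=1$ and $\pE f^2\ge0$ for all polynomials $f$ of degree at most $d/2$. It satisfies an equation $p=0$ if $\pE pf=0$ whenever $\deg(pf)\le d$.

\paragraph{Local systems.}
Let $\Sigma=\F_2^t$ and let $V$ be a set of variables with values in $\Sigma$. A \emph{local system of degree $d$} consists of functions $\nu_T\colon\Sigma^T\to\R$ for $T\subseteq V$, $|T|\le d$, such that $\nu_\emptyset=1$ and $\nu_T$ is the marginal of $\nu_{T'}$ whenever $T\subseteq T'$. It assigns a well-defined expectation to each character of $\Sigma^V$ that involves at most $d$ variables. Assigning zero to the other characters defines a signed measure on $\Sigma^V$ with marginals $\nu_T$. We write $\pE$ for its expectation.

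The system is \emph{positive} if all $\nu_T$ are nonnegative and $\pE f^2\ge0$ whenever $f$ is a sum of functions of at most $d/2$ variables each. It is \emph{integral} if all its values are integers. It is \emph{supported on} a set $\cP$ of partial assignments if $\nu_T(\gamma)=0$ for $\gamma\notin\cP$. It \emph{fixes} $\alpha\in\Sigma^S$ if $\nu_S$ is the point mass at $\alpha$.

\paragraph{Hypergraphs.}
Let $V=V_1\sqcup\dots\sqcup V_k$. An \emph{edge} has one vertex in each part. A hypergraph is a list of edges, and repeated edges count as distinct members. For $s\in\Sigma^V$ put $s_e=\sum_{v\in e}s_v$. We view edges as vectors in $\F_2^V$. An \emph{even cover} is a nonempty set of edges with sum zero. For a set $F$ of edges, let $V(F)$ be the set of vertices that it covers and put
\[
\dim F=|V(F)|-\rank_{\F_2}F .
\]
This is the dimension of the solution space of the homogeneous linear system given by $F$ on the variables $V(F)$. We call $F$ \emph{$j$-dense} if
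\begin{equation}\label{eq:dense}
|V(F)|\le\frac{k|F|+j}2\qquad\text{and}\qquad \dim F\le\frac{k|F|+j}2-|F| .
\end{equation}

\section{Hard instances for tensor completion}\label{sec:instances}

In this section we define the tensors and the algorithm. We then reduce Theorems~\ref{thm:main} and~\ref{thm:combined} to one deterministic and one probabilistic statement about hypergraphs.

Let $\Phi\colon\Sigma\to\{\pm1\}$ be any function, and suppose that $\mu\ge2$ and $2^t\le r\le n/\mu$. Let $n'$ be the power of two with $n/\mu\le n'<2n/\mu$, and put $N=n'/2^t$. Let $q$ be the largest power of two that is at most $r/2^t$. Then $N/q$ is an integer and $N/q\ge n/(\mu r)$.

Take parts $V_1,\dots,V_k$ of size $N$, an $\F_2$-vector space $G$ of size $q$, and a map $\pi\colon V\to G$ that takes each value $N/q$ times on each part. An edge $e$ is \emph{admissible} if $\sum_{v\in e}\pi(v)=0$. There are $N^k/q$ admissible edges.

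Identify $n'$ of the coordinates in mode $j$ with $V_j\times\Sigma$. For $s\in\Sigma^V$ and $e=(v_1,\dots,v_k)$, define
\begin{equation}\label{eq:tensor}
X^s\bigl((v_1,g_1),\dots,(v_k,g_k)\bigr)=\one[e\text{ is admissible}]\cdot\Phi(s_e+g_1+\dots+g_k).
\end{equation}
All other entries are zero. The support does not depend on $s$. A uniformly random entry in the support consists of a uniformly random admissible edge and independent uniform elements $g_1,\dots,g_k$.

\begin{lemma}\label{lem:orthogonal}
Every $X^s$ is orthogonal and $\mu$-incoherent, with rank at most $r$. Its weights do not depend on $s$. Each coordinate of each component depends on at most one variable $s_v$, and its square does not depend on $s$.
\end{lemma}

\begin{proof}
Expand $f(y,w)=\one[y=0]\,\Phi(w)$ in the $q2^t\le r$ characters of $G\times\Sigma$. This gives
\[
X^s=\sum_\chi\hat f(\chi)\,u_\chi^1\otimes\dots\otimes u_\chi^k,
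\qquad u_\chi^j(v,g)=\chi(\pi(v),s_v+g),
\]
where $u_\chi^j$ is zero on the unused coordinates. For every $s$, the map $(v,g)\mapsto(\pi(v),s_v+g)$ takes each value equally often on $V_j\times\Sigma$. So the vectors $u_\chi^j$ are orthogonal, and each has $n'\ge n/\mu$ nonzero entries, all equal to $\pm1$. Normalize them, drop the zero terms, and move the sign of $\hat f(\chi)$ into the first mode.
\end{proof}

Except in Section~\ref{sec:reduction}, we use the following function. Let $t=k2^{k-1}+1$. Index all but one of the coordinates of $w\in\Sigma$ by the pairs $(I,i)$ with $i\in I\subseteq[k]$, and put
\[
\Phi(w)=(-1)^{\varphi(w)},\qquad \varphi(w)=\sum_{\emptyset\ne I\subseteq[k]}\ \prod_{i\in I}w_{I,i}.
\]
We call the remaining coordinate \emph{idle}. The function $\Phi$ has mean zero, because flipping $w_{\{1\},1}$ changes its sign.

\begin{lemma}\label{lem:box}
For every $w\in\Sigma$ there are $h_1,\dots,h_k\in\Sigma$ such that $\Phi(w+\sum_{i\in J}h_i)=-\Phi(w)$ for every nonempty $J\subseteq[k]$.
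\end{lemma}

\begin{proof}
Given a family $\mathcal I$ of nonempty sets, let $h_i$ have ones exactly at the coordinates $(I,i)$ with $i\in I\in\mathcal I$. As a polynomial in $y\in\F_2^k$,
\[
\varphi\Bigl(w+\sum_iy_ih_i\Bigr)=\text{const}+\sum_{I\in\mathcal I}\prod_{i\in I}(w_{I,i}+y_i).
\]
The term for $I$ is $\prod_{i\in I}y_i$ plus monomials on proper subsets of $I$. By deciding membership in $\mathcal I$ in order of decreasing size, we can give every nonconstant multilinear monomial the coefficient $1$. The polynomial is then $\varphi(w)+1+\prod_i(1+y_i)$, which equals $\varphi(w)+1$ for $y\ne0$.
\end{proof}

Each observed nonzero entry is a constraint on $k$ of the variables. The following algorithm tries to solve these constraints.

\begin{algorithm}[Elimination by sum-of-squares and integer linear algebra]\label{alg:elim}\mbox{}\\
\textbf{Input:} the family $\{X^s\}$, observations $X_\Omega$, and a degree $d\ge k$.\\
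\textbf{Operation:} Start with the set $\cP$ of all assignments to at most $d$ variables that contradict no observed entry whose variables they assign. As long as possible, delete an assignment $\alpha\in\cP$ for which one of the following is missing:
\begin{enumerate}
\item a positive local system of degree $d$ that is supported on $\cP$ and fixes $\alpha$;
\item an integral local system of degree $d$ that is supported on $\cP$ and fixes $\alpha$.
\end{enumerate}
\textbf{Output:} An entry is \emph{determined} if all surviving assignments to its $k$ variables give it the same value.
\end{algorithm}

The tests are semidefinite programs and linear Diophantine systems of size $n^{O(d)}$. Restrictions of the true assignment are never deleted. The second test includes Gaussian elimination. Indeed, if the constraints are linear equations over an abelian group, an integral system yields the global solution $s_v=\sum_\gamma\nu_{\{v\}}(\gamma)\,\gamma$. An integral system can also be reduced modulo any prime, so the test includes degree-$d$ linearization over every field.

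In Sections~\ref{sec:instances} and~\ref{sec:fooling} we put $\ell=3d\lceil\log_2n\rceil$.

\begin{definition}\label{def:good}
A hypergraph is \emph{good} if
\begin{enumerate}
\item it has no $0$-dense set $F$ with $1\le|F|\le2\ell$, and
\item it has no $3d$-dense set $F$ with $\ell<|F|\le2\ell$.
\end{enumerate}
An even cover is \emph{short} if it has at most $2\ell$ edges. An edge is \emph{loose} if it lies in no short even cover.
\end{definition}

In Section~\ref{sec:fooling} we show that good hypergraphs fool both tests, whatever values are claimed on the loose edges.

\begin{theorem}\label{thm:fooling}
Let $H$ be good. For each edge $e$, let $R_e$ be a translate of a level set of $\Phi$, with $0\in R_e$ unless $e$ is loose. Then there is a set $\cP$ of assignments to at most $d$ variables such that
\begin{enumerate}
\item $\cP$ contains the empty assignment, and no member violates a constraint $s_e\in R_e$;
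\item every $\alpha\in\cP$ is fixed by a positive system and by an integral system, both of degree $d$ and supported on $\cP$.
\end{enumerate}
If $0\in R_e$ for all $e$, the positive system for the empty assignment can be chosen so that each $\nu_T$ is a marginal of the uniform distribution on the solutions of at most $\ell$ of the equations $s_e=0$.
\end{theorem}

In Section~\ref{sec:counting} we show that the observed hypergraph is good.

\begin{theorem}\label{thm:random}
Let $c_k=\exp(k+1)\,k^{k/2}$, suppose $N/q\ge4k\ell$, and put
\[
M=\Bigl\lfloor\frac{N^{k/2}}{4c_k(2\ell)^{k/2-1}}\Bigr\rfloor .
\]
With probability $1-o(1)$, a list of $M$ independent uniformly random admissible edges is good and its last edge is loose.
\end{theorem}

\subsection{Proofs of the unconditional lower bounds}

Assume \eqref{eq:range} and let $X=X^{s^*}$. After the substitution $s\mapsto s+s^*$, each observed nonzero entry is a constraint $s_e\in R_e$, where $R_e$ is a translate of a level set of $\Phi$ and contains $0$.

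For large $C$ we have $N/q\ge n/(\mu r)\ge4k\ell$. The expected number of samples in the support is
\[
\frac mq\Bigl(\frac{n'}n\Bigr)^k=O\Bigl(\frac{N^{k/2}}{C\,\ell^{k/2-1}}\Bigr)\le\frac M2 .
\]
Since $M=\Omega(N)$ tends to infinity, there are at most $M-1$ such samples with probability $1-o(1)$. Both conclusions become stronger when observations are added. So we add random nonzero entries until there are exactly $M-1$, and let $H$ be their hypergraph.

Call an admissible edge $e$, and every entry on it, \emph{hidden} if the list $H+e$ is good and $e$ is loose in it. By Theorem~\ref{thm:random} and Markov's inequality, with probability $1-o(1)$ a $1-o(1)$ fraction of the nonzero entries are hidden. We assume that this event holds. In particular, $H$ is good.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the positive system for $H$ from the last sentence of Theorem~\ref{thm:fooling}. Push its signed measure forward along the map from $s$ to the normalized components in Lemma~\ref{lem:orthogonal}. Each coordinate depends on at most one variable, so the result is a degree-$d$ pseudo-distribution.

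Orthonormality, the equations for the squared coordinates, and the observed zero entries hold for every $s$. The equation for an observed nonzero entry, multiplied by a monomial of degree at most $d-k$, involves at most $d$ variables. It vanishes on their assignments in $\cP$, so its pseudo-expectation is zero.

A hidden edge $e$ is not in the span of any $\ell$ edges of $H$. Hence $s_e$ is uniform under $\nu_e$. Since $\Phi$ has mean zero, $\pE Y$ vanishes on all hidden entries. It also vanishes outside the support of $X$, and its other entries are at most $1$ in absolute value. Therefore $\|\pE Y\|_F^2=o(\|X\|_F^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:combined}]
Fix a hidden entry, with edge $e$. Add the constraint that this entry has the opposite of its true value. Since $e$ is loose, Theorem~\ref{thm:fooling} applies to $H+e$. The resulting set $\cP$ is contained in the initial set of the algorithm, which sees only true observations. By the second property of $\cP$, no member of $\cP$ can be the first one to be deleted. So all of $\cP$ survives.

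Some local system is supported on $\cP$, so $\cP$ contains an assignment to the variables of $e$. That assignment gives the entry the wrong value. The true assignment survives as well, so the entry is not determined.
\end{proof}

\begin{remark}
The obstruction is computational. The family has $2^{O(n)}$ members. If $\mu$ is constant and $m/(rn)\to\infty$, a union bound shows that with high probability every member consistent with $X_\Omega$ agrees with $X$ on a $1-o(1)$ fraction of its support.
\end{remark}

\begin{remark}
Low-degree estimators, in the sense of \cite{SW22}, fail as well. If $s^*$ is uniform, a hidden entry has mean zero and is independent of any $2\ell-1$ observed values. So it is uncorrelated with every polynomial of degree less than $2\ell$ in those values, even one whose coefficients depend arbitrarily on $\Omega$.
\end{remark}

\section{Good hypergraphs fool both tests}\label{sec:fooling}

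In this section we prove Theorem~\ref{thm:fooling}.

\subsection{Knots}

We begin with the rank inequality. It holds in every $k$-partite hypergraph.

\begin{lemma}\label{lem:rank}
Let $K$ be a connected union of even covers. Then
\[
|V(K)|\le\frac k2|K|\qquad\text{and}\qquad\dim K\le\Bigl(\frac k2-1\Bigr)|K|+1 .
\]
In particular, $K$ is $2$-dense.
\end{lemma}

\begin{proof}
Every vertex of $K$ has degree at least two, which gives the first bound.

For the second, we build $K$ in steps, starting from the empty set. Suppose we have built $K'\subsetneq K$. Choose $e\in K\setminus K'$. If $K'$ is nonempty, use connectivity to choose $e$ so that it meets $V(K')$. Let $B\subseteq K\setminus K'$ be a minimal set that contains $e$ and whose sum lies in the span of $K'$. Such a set exists because $e$ lies in an even cover inside $K$.

No nonempty proper subset of $B$ has its sum in this span. Otherwise its complement in $B$ would too, and one of the two sets contains $e$. So adding $B$ raises the rank by exactly $|B|-1$.

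Every new vertex has positive even degree in $B$. Let $o$ be the number of incidences between $B$ and $V(K')$. There are at most $(k|B|-o)/2$ new vertices, so
\[
\dim(K'\cup B)-\dim K'\le\Bigl(\frac k2-1\Bigr)|B|+1-\frac o2 .
\]
After the first step we have $o\ge1$. Moreover, $o=1$ is impossible. Counting incidences in the part that contains the old vertex would show that $|B|$ is odd, and counting them in any other part would show that $|B|$ is even. Hence $o\ge2$ at every step but the first. Summing over the steps proves the lemma.
\end{proof}

A \emph{knot} is a connected component of the union of all short even covers. Distinct knots have no common vertex, and every edge is either loose or in a knot.

\begin{lemma}\label{lem:knots}
Let $b\le\ell$. If there is no $2$-dense set $F$ with $b<|F|\le2\ell$, then every knot has at most $b$ edges.
\end{lemma}

\begin{proof}
Each component of a short even cover is a connected even cover. By Lemma~\ref{lem:rank} it has at most $b$ edges. Build a knot by adding such components one at a time, keeping the union connected. If the union has at most $b$ edges before a step, it has at most $2b\le2\ell$ edges after it. It is $2$-dense, so it still has at most $b$ edges.
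\end{proof}

\subsection{Closures}

For the rest of this section $H$ is good. By Lemma~\ref{lem:knots}, every knot has at most $\ell$ edges. A \emph{block} is a knot or a loose edge. The \emph{size} of a family of blocks is its total number of edges.

Let $\cC$ be a family of blocks and let $S\subseteq V$. A vertex of a block in $\cC$ is \emph{exposed} if it lies in $S$ or in another block of $\cC$. A loose edge is \emph{removable} if at least one of its vertices is not exposed. A knot is \emph{removable} if at most one of its vertices is exposed. The family is \emph{stuck at $S$} if none of its blocks is removable.

\begin{lemma}\label{lem:stuck}
If $\cC$ is stuck at $S$ and has size at most $2\ell$, then its set $F$ of edges is $|S|$-dense.
\end{lemma}

\begin{proof}
Let $F'$ be the set of loose edges in $F$. Partition $V(F)$ into $p$ pieces: the vertex sets of the knots in $\cC$, and the remaining vertices as singletons. Give a vertex $v$ the weight $\one[v\in S]+\deg_{F'}(v)$. Since $\cC$ is stuck and knots are disjoint, every piece has weight at least two. Therefore
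\[
p\le\frac{|S|+k|F'|}2 .
\]
By Lemma~\ref{lem:rank}, $|V(F)|\le\frac k2|F\setminus F'|+p\le(k|F|+|S|)/2$.

Every even cover in $F$ is short, so it contains no loose edge. Thus $\rank F$ is $|F'|$ plus the sum of the ranks of the knots. Using Lemma~\ref{lem:rank} again,
\[
\dim F\le\Bigl(\frac k2-1\Bigr)|F\setminus F'|+p-|F'|\le\Bigl(\frac k2-1\Bigr)|F|+\frac{|S|}2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:closure}
Let $|S|\le3d$. Among the families of size at most $2\ell$ that are stuck at $S$, there is one, denoted $\cl(S)$, that contains all the others. It has the following properties.
\begin{enumerate}
\item Its size is at most $\ell$, it is monotone in $S$, and $\cl(\emptyset)=\emptyset$.
\item If $\cC\supsetneq\cl(S)$ has size at most $2\ell$, then some block of $\cC\setminus\cl(S)$ is removable from $\cC$ at $S$.
\item A knot outside $\cl(S)$ has at most one vertex in $S\cup V(\cl(S))$.
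\item Every edge contained in $S$ belongs to a block of $\cl(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stuck} and goodness, every such family has size at most $\ell$. The union of two of them is stuck at $S$ and has size at most $2\ell$. So there is a largest one. It is monotone because a family stuck at $S$ is stuck at every superset. It is empty for $S=\emptyset$ by the first condition of goodness.

In (2), the family $\cC$ is not stuck, and the blocks of $\cl(S)$ are not removable from it. For (3), apply (2) to $\cl(S)$ together with the knot. For (4), the block that contains the edge is by itself stuck at $S$.
\end{proof}

An assignment \emph{satisfies} a block if $s_e\in R_e$ for all its edges. Define
\[
\cP=\bigl\{\alpha\in\Sigma^S:\ |S|\le d,\ \alpha\text{ extends to an assignment that satisfies }\cl(S)\bigr\}.
\]
Parts (1) and (4) of Lemma~\ref{lem:closure} give the first assertion of Theorem~\ref{thm:fooling}.

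\subsection{Local systems from weights on blocks}

Fix $\alpha\in\cP$, with domain $S$. Put $U=S\cup V(\cl(S))$, and let $\beta\in\Sigma^U$ be an extension of $\alpha$ that satisfies $\cl(S)$.

A \emph{weighting} consists of nonempty sets $\Delta_v\subseteq\Sigma$, with $\beta_v\in\Delta_v$ for $v\in U$, and a function $\Lambda_c\colon\prod_{v\in V(c)}\Delta_v\to\Z$ for every block $c\notin\cl(S)$. We require the following.
\begin{enumerate}
\item[(W0)] $\Lambda_c$ vanishes on assignments that do not satisfy $c$.
\item[(W1)] If $c$ is a loose edge, the average of $\Lambda_c$ over any one variable is identically $1$.
\item[(W2)] If $c$ is a knot, the average of $\Lambda_c$ over all variables except any one is identically $1$.
\end{enumerate}

\begin{lemma}\label{lem:glue}
Given a weighting, let $s$ equal $\beta$ on $U$, and let the other coordinates $s_v$ be independent and uniform in $\Delta_v$. For $|T|\le2d$ and $\gamma\in\Sigma^T$, put
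\[
\nu_T(\gamma)=\E_s\Bigl[\one[s|_T=\gamma]\prod_{c\in\cl(S\cup T)\setminus\cl(S)}\Lambda_c(s)\Bigr].
\]
This is a local system of degree $2d$. It fixes $\alpha$, and its restriction to degree $d$ is supported on $\cP$.
\end{lemma}

\begin{proof}
For $T\subseteq S$ the product is empty. So $\nu_\emptyset=1$ and the system fixes $\alpha$.

Let $T\subseteq T'$. The marginal of $\nu_{T'}$ on $T$ is given by the same formula, with $\cC=\cl(S\cup T')$ in place of $\cl(S\cup T)$. While $\cC\ne\cl(S\cup T)$, Lemma~\ref{lem:closure} provides a block $c\in\cC\setminus\cl(S\cup T)$ that is removable at $S\cup T$. Its unexposed vertices lie outside $U\cup T$ and occur in no other factor. By (W1) or (W2), averaging over them removes the factor $\Lambda_c$. Repeating this step shows that the marginal is $\nu_T$.

If $\nu_T(\gamma)\ne0$, then some $s$ extends $\gamma$ and makes all the factors nonzero. By (W0) and the choice of $\beta$, this $s$ satisfies $\cl(S\cup T)\supseteq\cl(T)$. So $\gamma\in\cP$ when $|T|\le d$.
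\end{proof}

\subsection{Constructing the positive system}

Take $\Delta_v=\Sigma$. Choose $w_e\in R_e$ for every edge, with $w_e=0$ whenever $0\in R_e$. Let $\Lambda_c$ be the indicator of the equations $s_e=w_e$ for $e\in c$, divided by its mean. The mean is an inverse power of two, so $\Lambda_c$ is integer-valued.

Conditions (W0) and (W1) are clear. The equations of a knot are homogeneous, and they are preserved when the same element is added to all variables in two of the parts. So each variable is uniform under the uniform distribution on their solutions, which is (W2).

Let $\nu$ be the system from Lemma~\ref{lem:glue}. Its values are nonnegative and lie in $\Z[1/2]$. Each $\nu_T$ has total mass one and is a marginal of a measure that is constant on an affine subspace. So $\nu_T$ is the uniform distribution on an affine subspace of $\Sigma^T$. For $S=\emptyset$ and $w=0$, it has the form claimed in the last sentence of Theorem~\ref{thm:fooling}.

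Positivity now follows by the argument of \cite{Gri01,Sch08}. For characters $\chi,\chi'$ on at most $d/2$ variables each, write $\chi\sim\chi'$ if $\pE\chi\chi'\ne0$. Any three such characters depend only on a common set $T$ of at most $2d$ variables. Under $\nu_T$, each character is either constant or has mean zero. Hence $\sim$ is an equivalence relation. If $\chi$ and $\chi'$ lie in the class of $\chi_0$, then $\pE\chi\chi'=\pE\chi\chi_0\cdot\pE\chi'\chi_0$. Summing over representatives $\chi_0$ of the classes,
\[
\pE\Bigl(\sum_\chi a_\chi\chi\Bigr)^2=\sum_{\chi_0}\Bigl(\sum_{\chi\sim\chi_0}a_\chi\pE\chi\chi_0\Bigr)^2\ge0 .
\]

\subsection{Constructing the integral system}

We now construct a weighting with alphabets of odd size $Q=2^t-1$.

\paragraph{Alphabets.}
Identify $\Sigma$ with the additive group of the field $\F_{2^t}$. Choose nonzero $\theta_1,\dots,\theta_k$ with sum zero. For even $k$, take them all equal to $1$. For odd $k$, take $1,\dots,1,\theta,1+\theta$ with $\theta\notin\F_2$. Write $\theta_v=\theta_j$ for $v\in V_j$.

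We put $\Delta_v=\Sigma\setminus\{z_v\}$, where $z$ is chosen as follows. On a knot outside $\cl(S)$, take either $z_v=0$ throughout or $z_v=\theta_v$ throughout. The knot has at most one vertex in $U$, so one of these choices avoids $\beta$. On all remaining vertices, choose $z_v$ arbitrarily, subject to $z_v\ne\beta_v$ for $v\in U$.

\paragraph{Knots.}
On a knot $K\notin\cl(S)$, consider the $Q$ assignments $s_v=z_v+\theta_vh$ with $h\ne0$. They have $s_e=0\in R_e$ for all $e\in K$. Each value in each $\Delta_v$ occurs in exactly one of them. Let $\Lambda_K$ be $Q^{|V(K)|-1}$ times their indicator. Then (W0) and (W2) hold.

\paragraph{Loose edges.}
Let $e=(v_1,\dots,v_k)$ be loose. Start with any integer array on $\prod_i\Delta_{v_i}$ in which every axis-parallel line has sum $1$. For example, identify each alphabet with $\Z/Q\Z$ and take the indicator that the coordinates sum to zero.

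Suppose the array is nonzero at a point $p$ that violates $e$. By Lemma~\ref{lem:box}, there are $p_i'=p_i+h_i$ such that every corner of the box $\prod_i\{p_i,p_i'\}$ other than $p$ satisfies $e$. Flipping the idle coordinate of $h_i$ if necessary, we may assume $p_i'\ne z_{v_i}$. The signed box $\bigotimes_i(\delta_{p_i}-\delta_{p_i'})$ has all line sums zero. (For $k=3$ this is the familiar move on Latin squares from \cite{JM96}.) Subtracting an integer multiple of it clears the entry at $p$ and changes no other violating point.

Clear all violating points in this way, and let $\Lambda_e$ be $Q$ times the resulting array. Then (W0) and (W1) hold.

\paragraph{Combining the two systems.}
Lemma~\ref{lem:glue} gives a system $\nu'$ with values in $\Z[1/Q]$. Choose $a$ and $b$ such that $2^a\nu$ and $Q^b\nu'$ are integer-valued, and choose integers $x,y$ with $x2^a+yQ^b=1$. Then $x2^a\nu+yQ^b\nu'$ is an integral local system that fixes $\alpha$. Its restriction to degree $d$ is supported on $\cP$. This completes the proof of Theorem~\ref{thm:fooling}. \qed

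\section{Random hypergraphs are good with high probability}\label{sec:counting}

The bound in the following lemma does not depend on $q$. This is the purpose of the second inequality in \eqref{eq:dense}.

\begin{lemma}\label{lem:count}
Let $L\ge1$ and $j\ge0$, and suppose $N/q\ge2kL$. Among any number $M$ of independent uniformly random admissible edges, the expected number of $j$-dense sets of $L$ edges is at most
\[
2N^{j/2}\Bigl(\frac{c_kML^{k/2-1}}{N^{k/2}}\Bigr)^L .
\]
\end{lemma}

\begin{proof}
There are at most $\exp(L)(M/L)^L$ ways to choose the positions of the edges in the list. Their \emph{pattern} is the partition of their $kL$ incidences according to the vertices at which they occur. The number of patterns with $a$ vertices is at most
\[
\frac{a^{kL}}{a!}\le\exp(kL)\,(kL)^{kL-a}.
\]
The pattern determines $D=\dim F$. Exactly $q^D$ labelings of its vertices by $G$ make all the edges admissible, and each label is shared by $N/q$ vertices in each part. So the pattern occurs with probability at most
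\[
q^D\Bigl(\frac Nq\Bigr)^a\Bigl(\frac q{N^k}\Bigr)^L .
\]
Put $a_*=(kL+j)/2$. A $j$-dense pattern has $a\le a_*$ and $D\le a_*-L$. Since $N/(qkL)\ge2$, the sum over $a$ is at most twice its term evaluated at $a=a_*$. The expected number is therefore at most
\[
2\exp((k+1)L)\Bigl(\frac ML\Bigr)^L(kL)^{kL-a_*}\,q^{a_*-L}\Bigl(\frac Nq\Bigr)^{a_*}\Bigl(\frac q{N^k}\Bigr)^L .
\]
The powers of $q$ cancel. What remains is $2\exp((k+1)L)(M/L)^L(kL/N)^{(kL-j)/2}$, which is at most the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For $1\le L\le2\ell$, the bound in Lemma~\ref{lem:count} is at most $2N^{j/2}\,4^{-L}\sqrt{L/(2\ell)}$.

Taking $j=0$ and summing over $L$, the first condition of goodness fails with probability $O(\ell^{-1/2})$. Taking $j=3d$ and summing over $L>\ell$, the second fails with probability at most $n^{3d/2}4^{-\ell}\le1/n$.

An edge that is not loose lies in a connected short even cover, which is $2$-dense by Lemma~\ref{lem:rank}. So the expected number of such edges is at most
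\[
\sum_{L\ge1}2NL\,4^{-L}\sqrt{L/(2\ell)}=O(N\ell^{-1/2}).
\]
The edges are exchangeable and $M=\Omega(N)$. Hence the last edge is loose with probability $1-O(\ell^{-1/2})$.
\end{proof}

\section{General polynomial-time algorithms}\label{sec:reduction}

In this section we prove Theorem~\ref{thm:conditional}. Because of the knots, the observed hypergraph does not meet the independence condition of Hypothesis~\ref{hyp}. We therefore place the unknown part of the assignment in the kernel of the knots. The reduction can then compute the entries on knots by itself.

\paragraph{Parameters.}
We may assume $\varepsilon\le1/2$. Put
\[
\eta=\frac{\varepsilon}{2k},\qquad b=\lceil2/\eta\rceil,\qquad\delta=\frac1{k^2b},\qquad
\ell=\lceil n^\eta\rceil,\qquad M=\lfloor n^{k/2-\varepsilon/2}\rfloor .
\]
Knots and loose edges now refer to this value of $\ell$. Take $t$ and $\Phi$ from Hypothesis~\ref{hyp} for this $\delta$, and let $C=2^t$. Use the family \eqref{eq:tensor} with this $\Phi$, with $\mu=2$, and with rank bound $\min(r,n^{1-2\eta})$. In this section constants may also depend on $\varepsilon$. We have $N=\Theta(n)$, and $N/q\ge4k\ell$ for large $n$. Among $m=rn^{k/2-\varepsilon}$ random entries, the expected number in the support is at most $m/q=O(n^{k/2-\varepsilon+2\eta})=o(M)$.

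\paragraph{The matrix.}
Let $H$ consist of $M$ independent uniformly random admissible edges. For $L\le2\ell$ and large $n$, Lemma~\ref{lem:count} bounds the expected number of $2$-dense sets of size $L$ by $2Nn^{-\eta L}$. By Lemma~\ref{lem:knots}, with probability $1-o(1)$ every knot has at most $b$ edges. Assume that this holds. Since knots are disjoint, all but $bN=o(M)$ edges are loose.

Let the columns of $B$ be a basis of
\[
\{y\in\F_2^V:\ y_e=0\text{ for every edge $e$ in a knot}\}.
\]
Choose the basis separately on each knot, and use unit vectors on the other vertices. Add zero columns so that $B$ has $kN$ columns. Each row of $B$ has at most $kb$ ones. Let $A$ be the product of the incidence matrix of the loose edges with $B$. Each row of $A$ has at most $k^2b=1/\delta$ ones.

Suppose that $L\ge1$ rows of $A$ sum to zero. The sum of the corresponding loose edges then lies in the span of the edges in knots. Because knots are disjoint, it lies in the span of the at most $kL$ knots that these loose edges meet. This gives an even cover with at most $(1+kb)L$ edges that contains a loose edge. Hence $L>2\ell/(1+kb)$, which exceeds $(kN)^\delta$ for large $n$. The number of rows of $A$ is $(1-o(1))M$, which lies between $(kN)^{1+\delta}$ and $(kN)^{1/\delta}$. So $A$ meets the conditions of Hypothesis~\ref{hyp}, with $kN$ columns.

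\paragraph{Simulating the observations.}
We are given $g_e$ and $\Phi((As')_e+g_e)$ for the loose edges, where $s'$ is unknown. Choose a uniform $s^0\in\Sigma^V$ and put $s=s^0+Bs'$. Although $B$ depends on $H$, the assignment $s$ is uniform and independent of $H$.

For a loose edge, put $g_e'=g_e+s_e^0$. Then $\Phi(s_e+g_e')$ is the given value. For an edge in a knot, choose $g_e'$ uniformly. Here $s_e=s_e^0$, so we can compute $\Phi(s_e+g_e')$. The elements $g_e'$ are uniform, independent, and independent of $(H,s)$. Split each of them uniformly into a sum of $k$ elements. This gives $M$ independent uniformly random nonzero entries of $X^s$, with their values.

The support of $X^s$ is known. For each of the $m$ samples, decide with the correct probability whether it lies in the support. If it does, use the next of our $M$ entries. Otherwise use a uniformly random zero entry. We run out of entries with probability $o(1)$.

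\paragraph{Inverting.}
Suppose that a completion algorithm as in the theorem exists. It returns $X^s$ with probability at least $2/3-o(1)$. For each loose edge, the completed tensor lists the whole function $g\mapsto\Phi(s_e+g)$. This determines $s_e$, and hence $(As')_e$, modulo the subspace $P$ of periods of $\Phi$. Solve the resulting linear system over $\Sigma/P$ and lift the solution to $\Sigma$. The lifted vector is consistent with all the given values.

By averaging, for every large $n$ there is a choice of $H$ with small knots for which this procedure succeeds with probability greater than $1/2$. Fixing $H$, $B$ and the internal randomness gives polynomial-size circuits that contradict Hypothesis~\ref{hyp}. \qed

\begin{thebibliography}{ADINZ17}

\bibitem[ADINZ17]{ADINZ17} B.~Applebaum, I.~Damg{\aa}rd, Y.~Ishai, M.~Nielsen, and L.~Zichron. Secure arithmetic computation with constant computational overhead. CRYPTO 2017.

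\bibitem[Ale03]{Ale03} M.~Alekhnovich. More on average case vs approximation complexity. FOCS 2003.

\bibitem[AR16]{AR16} B.~Applebaum and P.~Raykov. Fast pseudorandom functions based on expander graphs. TCC 2016-B.

\bibitem[BBKK18]{BBKK18} B.~Barak, Z.~Brakerski, I.~Komargodski, and P.~Kothari. Limits on low-degree pseudorandom generators (or: sum-of-squares meets program obfuscation). EUROCRYPT 2018.

\bibitem[BG17]{BG17} C.~Berkholz and M.~Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. SODA 2017.

\bibitem[BGMT12]{BGMT12} S.~Benabbas, K.~Georgiou, A.~Magen, and M.~Tulsiani. SDP gaps from pairwise independence. \emph{Theory of Computing} 8, 2012.

\bibitem[BGW\v Z20]{BGWZ20} J.~Brakensiek, V.~Guruswami, M.~Wrochna, and S.~\v Zivn\'y. The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. \emph{SIAM J. Comput.} 49, 2020.

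\bibitem[BM16]{BM16} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016. arXiv:1501.06521.

\bibitem[Che15]{Che15} Y.~Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 61, 2015.

\bibitem[CN25]{CN25} S.~O.~Chan and H.~T.~Ng. How random CSPs fool hierarchies: II. STOC 2025.

\bibitem[CNP24]{CNP24} S.~O.~Chan, H.~T.~Ng, and S.~Peng. How random CSPs fool hierarchies. STOC 2024.

\bibitem[CR09]{CR09} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.

\bibitem[GL24]{GL24} A.~Gomez-Leos and O.~L\'opez. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.

\bibitem[Gol00]{Gol00} O.~Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

\bibitem[Gri01]{Gri01} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.

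\bibitem[Gro11]{Gro11} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem[HT24]{HT24} H.~Hamaguchi and S.~Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

\bibitem[JM96]{JM96} M.~Jacobson and P.~Matthews. Generating uniformly distributed random Latin squares. \emph{J. Combin. Des.} 4, 1996.

\bibitem[KMOW17]{KMOW17} P.~Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.

\bibitem[LMSZ26]{LMSZ26} H.~Luo, A.~Ma, L.~Stephan, and Y.~Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

\bibitem[LT17]{LT17} H.~Lin and S.~Tessaro. Indistinguishability obfuscation from trilinear maps and block-wise local PRGs. CRYPTO 2017.

\bibitem[\'OC22]{OC22} A.~\'O~Conghaile. Cohomology in constraint satisfaction and structure isomorphism. MFCS 2022.

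\bibitem[PS17]{PS17} A.~Potechin and D.~Steurer. Exact tensor completion with sum-of-squares. COLT 2017. arXiv:1702.06237.

\bibitem[Rec11]{Rec11} B.~Recht. A simpler approach to matrix completion. \emph{J. Mach. Learn. Res.} 12, 2011.

\bibitem[RSS18]{RSS18} P.~Raghavendra, T.~Schramm, and D.~Steurer. High-dimensional estimation via sum-of-squares proofs. ICM 2018. arXiv:1807.11419.

\bibitem[Sch08]{Sch08} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.

\bibitem[SW22]{SW22} T.~Schramm and A.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.

\bibitem[SZ23]{SZ23} L.~Stephan and Y.~Zhu. A non-backtracking method for long matrix and tensor completion. arXiv:2304.02077.

\end{thebibliography}

\end{document}
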